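\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VS}{\mathrm{VS}}
\newcommand{\wh}{\widehat{w}}

\title{A leave-one-out proof that volume-rescaled sampling\\
makes least squares unbiased}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares on an i.i.d.\ sample is in general a biased estimator of the
best linear predictor. Derezi\'nski, Warmuth and Hsu proved that the bias
disappears when the law of the sample is reweighted by its Gram
determinant, and hence when any i.i.d.\ sample in $\R^d$ is augmented with
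$d$ volume-rescaled points. We give a proof of a few lines under the same
assumptions. One column operation writes the reweighted estimation error as
a sum of terms, each of which is a mean-zero vector multiplied by a matrix
independent of it. The proof evaluates no expected determinant, uses no
induction, and needs no separate case for square or singular designs.
\end{abstract}

\section{INTRODUCTION}

Averaging independent copies of an estimator reduces its variance but leaves
its bias unchanged. This is an obstacle for random design regression, where
the least squares estimator $\wh$ is typically biased if the response is not
linear in the input. Derezi\'nski, Warmuth and Hsu~\cite{DWH19} found an
exact remedy: reweight the law of the sample $(x_1,y_1),\dots,(x_k,y_k)$ by
the determinant of $G=\sum_i x_ix_i^\top$. The purpose of this note is to
give a simpler proof of their theorem.

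The idea is easiest to see when every matrix $G_{-i}=G-x_ix_i^\top$ is
invertible. Let $w^*$ be the population optimum and let
$r_i=y_i-x_i^\top w^*$. The Sherman--Morrison formula and the matrix
determinant lemma give
\[
  \wh-w^*=\sum_{i=1}^k\frac{G_{-i}^{-1}\,x_ir_i}{1+x_i^\top G_{-i}^{-1}x_i},
  \qquad
  \det(G)=\det(G_{-i})\,\big(1+x_i^\top G_{-i}^{-1}x_i\big).
\]
Under i.i.d.\ sampling, $x_ir_i$ has mean zero and is independent of
$G_{-i}$. The bias therefore comes from the denominators, and the single
factor $\det(G)$ cancels all $k$ of them. Our proof performs this
cancellation with adjugates in place of inverses, so that it is valid for
every sample. We obtain:
\begin{enumerate}
\item the unbiasedness theorem of~\cite{DWH19} and its corollary on sample
  augmentation, in full generality (Section~\ref{s:augmentation});
\item from the same identity, a short proof of the earlier theorem for
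  volume sampling from a fixed design~\cite{DW18} (Section~\ref{s:fixed}).
\end{enumerate}
The sampling algorithms of~\cite{DWH19} are separate results, which we do not
revisit.

\paragraph{Related work.}
In dimension one, the bias correction is an instance of the classical designs
that make a ratio estimator unbiased~\cite{Lahiri,Midzuno}. Volume sampling
of $k\ge d$ rows of a fixed matrix comes from~\cite{AB13}. Its unbiasedness
was proved in~\cite{DW18}, and the case $k=d$ amounts to a determinantal
formula for least squares~\cite{BT90}. A recent proof for fixed
designs~\cite{RBS26} treats $k=d$ first, passes to larger $k$ by a coupling,
and removes a general position assumption by polynomial continuation of the
adjugate form of the estimator.

For random designs, the proofs known to us rest on an expectation formula in
the tradition of Andr\'eief~\cite{Andreief} and van der Vaart~\cite{vdV}: if
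$A,B\in\R^{k\times d}$ have i.i.d.\ pairs of rows $(a_i^\top,b_i^\top)$, then
\begin{equation}\label{eq:old}
  \E\big[\det(A^\top B)\big]=d!\binom kd\det\big(\E[a_1b_1^\top]\big).
\end{equation}
The original argument~\cite{DWH19} proves \eqref{eq:old} by a double sum over
permutations and an induction. It then settles $k=d$ with Cramer's rule, and
reaches $k>d$ by a second induction, which imports a pseudoinverse formula
from~\cite{DW18}. The journal version \cite[Theorem~2.10]{DWH22} and its
weighted extension \cite[Lemma~C.2]{NM23} also build on \eqref{eq:old}. The
shortest earlier route that we know is that of Derezi\'nski, Liang and
Mahoney \cite[Appendix~D]{DLM20}, written for samples of Poisson size. It
expresses each coordinate of $\det(G)\wh$ as a difference of two determinants
and computes the expectation of each. Adapted to fixed $k$, this removes the
second induction, but it still requires a proof of \eqref{eq:old}. The
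argument below needs neither \eqref{eq:old} nor a substitute for it. The only
expectation it computes is $\E[x_ir_i]=0$, which is the definition of $w^*$.

The tools we use are standard. Leave-one-out expansions by
Sherman--Morrison are used to bound the bias of sketched estimators
in~\cite{DLDM21,GTD24}, and our Lemma~\ref{l:adj} is a familiar consequence
of that formula with the denominator cleared. Adjugates and rank-one updates
are used in~\cite{DM19} to prove an analogue of \eqref{eq:old}. What we
contribute is the observation that centering at $w^*$ and leaving out one
example make such formulas unnecessary for unbiasedness.

\paragraph{Notations and assumptions.}
The assumptions are those of~\cite{DWH19}. An example
$(x,y)\in\R^d\times\R$ has law $D$, with $\E\|x\|^2<\infty$,
$\E[y^2]<\infty$ and $\Sigma=\E[xx^\top]$ invertible. The population optimum
is $w^*=\Sigma^{-1}\E[xy]$. For a sample of $k$ examples,
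$X\in\R^{k\times d}$ has rows $x_i^\top$, and
\[
  G=X^\top X,\qquad
  G_{-i}=\sum_{j\ne i}x_jx_j^\top,\qquad
  \wh=X^+(y_1,\dots,y_k)^\top .
\]
Whatever the rank of $X$, the least squares estimator $\wh$ satisfies the
normal equations $G\wh=\sum_ix_iy_i$. We write $X_T$ for the rows of $X$
indexed by $T$. An expectation without a subscript refers to i.i.d.\
examples from $D$. The adjugate $\adj(A)$ is the transposed cofactor matrix
of $A$ (equal to $1$ if $A$ is $1\times1$). It satisfies
$\adj(A)A=\det(A)I$ for every square $A$.

\subsection{Statistical Results}

The definition and the three statements in this subsection are due
to~\cite{DWH19}, and we keep their numbering.

\begin{definition}\label{d:vs}
For $k\ge d$, volume-rescaled sampling $\VS^k$ is the law on samples of $k$
examples that has density $\det(G)/Z_k$ with respect to $D^k$, where
$Z_k=\E[\det(G)]$.
\end{definition}

The density does not involve the responses. So one may equivalently draw the
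points from the reweighted law and then query each $y_i$ independently from
its conditional law given $x_i$, which is how~\cite{DWH19} describes the
procedure. We check in Section~\ref{s:augmentation} that $0<Z_k<\infty$. The
value of $Z_k$ is never used. Appendix~\ref{a:constant} computes it only to
confirm that it matches the constant written in~\cite{DWH19}.

\begin{theorem}\label{t:decomposition}
Let $k\ge d$. Concatenate independent samples from $\VS^d$ and $D^{k-d}$, and
put the $k$ examples in uniformly random order. The result has law $\VS^k$.
\end{theorem}

The main theorem is the following.

\begin{theorem}\label{t:unbiased}
For every $k\ge d$, the estimator $\wh$ is integrable under $\VS^k$, and
$\E_{\VS^k}[\wh]=w^*$.
\end{theorem}

Since $\wh$ does not depend on the order of the examples, the two theorems at
sample size $k+d$ immediately give the bias correction.

\begin{corollary}\label{c:augment}
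For every $k\ge0$, the least squares estimator computed from $k$ i.i.d.\
examples together with an independent sample from $\VS^d$ has
expectation~$w^*$.
\end{corollary}

\section{SAMPLE AUGMENTATION}\label{s:augmentation}

We begin with the two routine facts that make Definition~\ref{d:vs}
meaningful. First, \emph{every minor of $G$ or $G_{-i}$ is integrable}. By
Cauchy--Binet, such a minor is a sum of products of two minors of $X$, so it
is a polynomial of degree at most two in each $x_j$. Each of its monomials is
thus a product of independent integrable factors. In particular
$Z_k<\infty$. Second, $Z_k>0$. Indeed, $\Sigma$ is invertible, so $x$ falls
outside any given proper subspace with positive probability, and hence
$x_1,\dots,x_d$ are linearly independent with positive probability.

The proof of the main theorem uses one identity from linear algebra.

\begin{lemma}\label{l:adj}
For all $A\in\R^{d\times d}$ and $x\in\R^d$, we have
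$\adj(A+xx^\top)\,x=\adj(A)\,x$.
\end{lemma}

\begin{proof}
By cofactor expansion, the $j$th entry of $\adj(M)x$ is the determinant of
$M$ with column $j$ replaced by $x$. Passing from $M=A$ to $M=A+xx^\top$ adds
multiples of this column $x$ to the other columns, which leaves the
determinant unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:unbiased}]
Let $r_i=y_i-x_i^\top w^*$, so that $\E[x_ir_i]=\E[xy]-\Sigma w^*=0$. The
normal equations say that $G(\wh-w^*)=\sum_ix_ir_i$. Multiply them by
$\adj(G)$ and apply Lemma~\ref{l:adj} to each term:
\begin{equation}\label{eq:key}
  \det(G)\,(\wh-w^*)
  \;=\;\sum_{i=1}^k\adj(G)\,x_ir_i
  \;=\;\sum_{i=1}^k\adj(G_{-i})\,x_ir_i .
\end{equation}
Under $D^k$, the factors $\adj(G_{-i})$ and $x_ir_i$ are independent and
integrable. Hence \eqref{eq:key} is integrable, and
\[
  Z_k\,\E_{\VS^k}[\wh-w^*]
  \;=\;\sum_{i=1}^k\E\big[\adj(G_{-i})\big]\,\E[x_ir_i]\;=\;0. \qedhere
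\]
\end{proof}

The decomposition already has a short proof in~\cite{DWH19}. We include their
argument so that the proof of Corollary~\ref{c:augment} is complete.

\begin{proof}[Proof of Theorem~\ref{t:decomposition}]
Condition on the ordering, and let $T$ be the set of positions taken by the
$d$ volume-rescaled examples. The sample then has density $\det(X_T)^2/Z_d$
with respect to $D^k$. Since $T$ is uniform, the unconditional density is
proportional to $\sum_{|T|=d}\det(X_T)^2$, which is $\det(G)$ by
Cauchy--Binet.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{t:unbiased} does not need identically distributed
examples. If the examples are independent with finite second moments, and a
vector $w$ satisfies $\E[x_i(y_i-x_i^\top w)]=0$ for every $i$, the same lines
give $\E[\det(G)(\wh-w)]=0$. So the reweighting also corrects a sample pooled
from different populations that share a best linear predictor.
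\end{remark}

\section{FIXED DESIGN}\label{s:fixed}

The original proof of Theorem~\ref{t:unbiased} depends on the following
theorem, whose case $k=n-1$ is the pseudoinverse formula mentioned in the
introduction. We did not use it, but it too follows quickly from
\eqref{eq:key}. For a set $S$ of indices, let $G_S$ and $\wh_S$ be the Gram
matrix and the least squares estimator of the examples in $S$.

\begin{theorem}[\cite{DW18}]
Fix $n$ examples whose points span $\R^d$, and let $w$ be their least squares
solution. For $d\le k\le n$, draw a $k$-element set $S\subseteq\{1,\dots,n\}$
with probability proportional to $\det(G_S)$. Then $\wh_S$ has
expectation~$w$.
\end{theorem}

\begin{proof}
Put $r_i=y_i-x_i^\top w$, so that $\sum_{i=1}^nx_ir_i=0$. For $0\le m\le n$
let
\[
  b_m=\sum_{|S|=m}\adj(G_S)\sum_{i\in S}x_ir_i .
\]
By the normal equations, $b_k=\sum_{|S|=k}\det(G_S)(\wh_S-w)$, so we must
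show that $b_k=0$. For $m\ge1$, apply Lemma~\ref{l:adj} and group the terms
by $T=S\setminus\{i\}$:
\[
  b_m=\sum_{|T|=m-1}\adj(G_T)\sum_{i\notin T}x_ir_i
     =-\sum_{|T|=m-1}\adj(G_T)\sum_{i\in T}x_ir_i
     =-b_{m-1}.
\]
Since $b_0=0$, every $b_m$ vanishes.
\end{proof}

\section{CONCLUSIONS}

Least squares is biased because each example enters the estimation error
twice: through the mean-zero vector $x_ir_i$, and through the matrix $G^{-1}$
that multiplies it. Reweighting by $\det(G)$ removes the second dependence
exactly. After that, unbiasedness follows from independence and the
orthogonality of the optimal residual to the inputs, for all sample sizes at
once.

\appendix

\section{THE NORMALIZING CONSTANT}\label{a:constant}

In~\cite{DWH19} the constant $Z_k$ is written as $d!\binom kd\det(\Sigma)$.
None of the proofs above depends on this classical
value~\cite{Andreief,vdV}, and we verify it only for completeness.
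Cauchy--Binet gives $Z_k=\binom kdZ_d$. For $k=d$, expand one factor of
$\det(X)^2$ over permutations $\sigma$, and absorb the scalars
$x_{i,\sigma(i)}$ into the columns of the other factor $\det(X^\top)$:
\[
  Z_d=\sum_\sigma\sgn(\sigma)\;
  \E\det\big[\,x_{1,\sigma(1)}\,x_1,\ \dots,\ x_{d,\sigma(d)}\,x_d\,\big].
\]
The columns are independent and integrable, so by multilinearity each may be
replaced by its mean. The mean of the $i$th is column $\sigma(i)$ of $\Sigma$.
Each of the $d!$ terms therefore equals
$\sgn(\sigma)^2\det(\Sigma)=\det(\Sigma)$.

\end{document}
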